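# The Query Complexity of Fast Cross-Validation for Kernel Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—Influence-function methods approximate $t$-fold cross-validation (CV) by factorizing the full-data problem once and solving with it repeatedly. We determine how many solves are needed for kernel ridge regression and the least squares SVM. Let $t\ge3$, and let $\kappa\ge2$ bound the norm of the regularized kernel matrix divided by its ridge. For small $\varepsilon$, in the worst case over samples of every size, computing the held-out predictions or just the squared CV error to accuracy $\varepsilon$ takes
$$\Theta\left(\frac{t\log(1/\varepsilon)}{\log(1+\sqrt{t/\kappa})}\right)$$
solves. For $\kappa\ge t$ this is $\Theta(\sqrt{t\kappa}\log(1/\varepsilon))$, whereas the influence-function series can need $\Omega(t\kappa\log(1/\varepsilon))$. The lower bound holds for every adaptive randomized algorithm that accesses the kernel matrix by applying functions of it to vectors. It holds for random folds, with a regularization parameter proportional to the inverse sample size. It rules out factorial convergence uniformly in the sample size at fixed $t$ and $\kappa$.

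**Index Terms**—Cross-validation, lower bound, query complexity, Bouligand influence function, kernel methods

## 1 Introduction

Cross-validation (CV) with $t$ folds trains a learner $t$ times on overlapping samples, so it is natural to share work among the folds. Liu et al. [1] do this with a Taylor series whose coefficients are Bouligand influence functions (BIFs). For kernel ridge regression (KRR) and the least squares SVM (LSSVM), their approximation of order $r$ uses about $rt$ solves with one full-data matrix. They report the rate $O(1/(r!\,t^r))$, assuming that the BIFs of all orders have a common bound.

That assumption fails even for the identity kernel matrix (Remark 1). This paper asks what accuracy the same budget of $rt$ solves can deliver when it is spent in the best possible way. For the square loss, the answer is
$$\big(1+\sqrt{t/\kappa}\big)^{-\Theta(r)},$$
up to the prefactors in Theorems 1 and 2, where $\kappa$ is the conditioning parameter of Definition 1. At fixed $\kappa$, a power of $t$ per order can therefore be gained without any assumption on the BIFs. No algorithm in this model gains the factorial uniformly in the sample size.

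### 1.1 Related Work

#### 1.1.1 Fast CV of Kernel-Based Algorithms

Higher order influence expansions of CV were developed in [1], [2], [3], and general error bounds appear in [4], [5]. For least squares, the held-out residuals solve linear systems in the diagonal blocks of the full-data inverse [6], [7]. This gives a direct method when the inverse is stored. When only a solver is available, conjugate gradients on these blocks uses $O(t\sqrt\kappa\log(1/\varepsilon))$ solves, which is the best earlier bound in $t$, $\kappa$ and $\varepsilon$ that we know of. One factorization is also reused with modified responses in [8]. Random sign probes [9] are used in [10] for approximate leave-one-out risk estimation.

#### 1.1.2 Query Complexity

A positive definite system needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products, even for randomized algorithms [11], [12]. That bound does not apply here, because a whole solve is one query. We borrow from [11], [13] the idea of conditioning a rotation-invariant matrix on the answers already given.

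Our algorithm applies the accelerated variance reduction scheme MiG [14] to a new formulation of CV. Its rate has the form known for finite sums [15], [16]. Lower bounds for finite sums [15], [17] do not transfer to CV, where all the components are conjugates of one matrix and the target may be a single number.

### 1.2 Contributions

1) We prove a lower bound for the held-out predictions and for the squared CV error (Theorem 1). It holds for any labels in $\{\pm1\}$, on samples of polynomial size that do not depend on the folds.

2) We reach the same rate, up to a constant in the exponent, by letting each solve serve all the folds at once (Theorem 2). For $\kappa\ge t$ this saves a factor $\sqrt t$ over conjugate gradients.

3) We give a determinant inequality that limits how much one query can help many folds together (Lemma 3). It is the source of the tight dependence on $t$.

### 1.3 Outlines

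Section 2 defines the model. Section 3 states the lower bound. Section 4 gives the algorithm and the resulting complexity, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries and Notations

Let $\{(x_j,y_j)\}_{j=1}^n$ be a sample with kernel matrix $K$, split into $t\ge3$ folds $\mathcal S_1,\dots,\mathcal S_t$ of size $l=n/t$. Without fold $i$, KRR and LSSVM learn
$$f_{-i}=\arg\min_{f\in\mathcal H}\ \frac1{n-l}\sum_{j\notin\mathcal S_i}(y_j-f(x_j))^2+\lambda\|f\|_{\mathcal H}^2 .$$
Let $z\in\mathbb R^n$ have $j$th entry $y_j-f_{-i}(x_j)$ for $j\in\mathcal S_i$. The CV error is $\mathrm{CV}=\|z\|^2/n$.

Let $P_i$ be the coordinate projection onto $\mathcal S_i$, and write $z_i=P_iz$. Put
$$\mu=(n-l)\lambda,\qquad G=\mu(K+\mu I)^{-1},\qquad D=\sum_{i=1}^tP_iGP_i .$$
The coefficient vector $\alpha$ of $f_{-i}$ satisfies $P_i\alpha=0$ and $(K+\mu I)\alpha=y-z_i$. Hence $P_iG(y-z_i)=0$, which is the identity of [6], [7]:
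$$Dz=Gy. \tag{1}$$

**Definition 1.** *For $\kappa\ge2$, an instance is $\kappa$-conditioned if $\|K+\mu I\|\le\kappa\mu$.*

In that case the eigenvalues of $G$ and $D$ lie in $[1/\kappa,1]$.

**Definition 2.** *An algorithm receives $y$, $\lambda$, $\kappa$ and the folds. A query names a vector $v$ and a real function $\phi$, and returns $\phi(K)v$. Queries may be adaptive and randomized, and all other computation is free. A solve is a query that returns $Gv$.*

The vector $Gv$ is the residual of a full-data fit with labels $v$ and parameter $(1-1/t)\lambda$. General queries also include products with $K$ and full-data fits at every other regularization parameter. The order $r$ approximation of [1, Eqs. (7)–(10)] can be evaluated with $rt+2$ queries.

We write $\tau=\sqrt{t/\kappa}$ and $\|v\|_D^2=v^{\mathrm T}Dv$. The orthogonal projection onto a subspace $A$ is $P_A$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

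## 3 Lower Bound for Approximating Cross-Validation

We first construct the hard sample. Fix $y\in\{\pm1\}^n$ and set
$$\lambda=\frac1{(\kappa-1)(n-l)},\qquad \eta=\frac{\min(\tau,1)}{16},\qquad p=\lfloor(1-\eta)l\rfloor .$$
Let $\Pi$ project onto a uniformly random $p$-dimensional subspace of $y^\perp$. Take the linear kernel, with the rows of $I-\Pi$ as inputs. They lie in the unit ball, and $K=I-\Pi$. The instance is $\kappa$-conditioned, and its law does not depend on the partition.

The rank of $K$ is slightly above the training size $n-l$. Thus all $t$ training problems are near the interpolation threshold, although $K$ has only two eigenvalues.

**Theorem 1.** *Let $t\ge3$ and $r\ge1$ be integers, $\kappa\ge2$, and $l\ge C\kappa t^3r$. Fix any $y\in\{\pm1\}^n$ and any equipartition. Suppose that an algorithm makes at most $rt$ queries to the instance above and returns a vector $\hat z$ and a number $\widehat{\mathrm{CV}}$. With probability at least $9/10$,*
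$$\|\hat z-z\|_D^2\ge c\,(1+\tau)^{-Cr}\|z\|_D^2 \tag{2}$$
*and*
$$|\widehat{\mathrm{CV}}-\mathrm{CV}|\ge n^{-C}(1+\tau)^{-Cr}. \tag{3}$$

Appendix A contains the proof.

With the smallest allowed $l$, the sample size is polynomial in $t,\kappa,r$. So no algorithm using $O(rt)$ queries has error at most $A(t,\kappa)/r!$ on all $\kappa$-conditioned instances with labels in $\{\pm1\}$, whatever the function $A$. This covers the choice $\lambda=1/n$ of [1, Fig. 1], which corresponds to $\kappa=1+t/(t-1)$.

**Remark 1.** Theorem 1 does not contradict [1, Theorem 1], which is conditional. To see how restrictive the condition is, take $K=I$, with $y$ and $\lambda$ as above, and put $h=1/(1+n\lambda)\ge e^{-3/\kappa}$. Contaminating the sample distribution by an amount $\epsilon$ toward fold $i$ gives, at $j\in\mathcal S_i$, the residual
$$\frac{(1-h)\,y_j}{1+(t-1)h\epsilon}.$$
The BIF of order $s$ therefore has magnitude $s!\,(1-h)((t-1)h)^s$, which is unbounded in $s$. At $\epsilon=-1/(t-1)$, the series of order $r$ misses every held-out prediction by exactly $h^{r+1}$. It needs order $\Omega(\kappa\log(1/\varepsilon))$ to reach a small error $\varepsilon$, for every $t$.

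## 4 A Matching Algorithm

An exact product with $D$ costs $t$ solves. Let $S=\sum_is_iP_i$, where the $s_i$ are independent uniform signs. Since $0\preceq G\preceq I$,
$$\mathbb E[SGS]=D,\qquad \mathbb E\|SGSv\|^2\le\|v\|_D^2. \tag{4}$$
One solve thus estimates the product on all folds at once. We use this estimate in the scheme of [14].

Put $\theta=\tau/(1+\tau)$ and $\omega=1+\tau/(2t)$. Compute $Gy$, set $v=w=0$, and repeat the following round $r$ times.

1) Compute $Dw$.

2) For $j=0,\dots,2t-1$, draw a fresh $S$ and set, in order,
$$x=\theta v+(1-\theta)w,\qquad g=Dw-Gy+SGS(x-w),$$
$$v\leftarrow\frac{2\tau v+x/\kappa-g}{2\tau+1/\kappa},\qquad x^{(j)}=\theta v+(1-\theta)w .$$

3) Set $w\leftarrow\sum_j\omega^jx^{(j)}\big/\sum_j\omega^j$.

**Theorem 2.** *Suppose that $D\succeq I/\kappa$, as holds on every $\kappa$-conditioned instance. The algorithm makes $3rt+1$ solves, and its output satisfies*
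$$\mathbb E\|w-z\|_D^2\le2(1+\tau)^{-r}\|z\|_D^2 .$$

Appendix B contains the proof. The two theorems together determine the complexity.

**Theorem 3.** *Let $t\ge3$ and $\kappa\ge2$. Consider $\kappa$-conditioned instances of every size with $|y_j|\le1$, and either of the following tasks:*

*(i) find $\hat z$ with $\|\hat z-z\|_D\le\varepsilon\|z\|_D$, where $\varepsilon\le c(1+\tau)^{-C}$;*

*(ii) estimate $\mathrm{CV}$ to additive error $\varepsilon$, where $\varepsilon\le(t\kappa)^{-C}$.*

*The worst-case number of queries needed to succeed with probability $2/3$ is*
$$\Theta\left(\frac{t\log(1/\varepsilon)}{\log(1+\sqrt{t/\kappa})}\right),$$
*with absolute constants. The upper bound uses only solves.*

Appendix C contains the proof.

**Remark 2.** These results count queries. They apply when the full-data solver is used as a black box, for example when it relies on a grid structure that deleting a fold would destroy. They do not bound the running time of methods that read the entries of $K$ or of its inverse, such as [6].

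## 5 Conclusion

For kernel least squares, we have determined up to constants how many full-data solves high-accuracy $t$-fold CV needs in the worst case. When $\kappa\ge t$, the solve count of the BIF series can be reduced by a factor of order $\sqrt{t\kappa}$, and by no more. The best constant in the exponent, the complexity at coarse accuracy, and other loss functions are not settled here.

## Appendix A: Proof of Theorem 1

We follow the distance from each $z_i$ to the subspace that the algorithm has explored. We bound the progress of one query on one fold, then its average progress on all folds. Finally we show that the remaining distance leaves the CV error uncertain.

### A.1 Explored subspaces

On the hard instance, $\mu=1/(\kappa-1)\le1$, $G=(\mu I+\Pi)/(1+\mu)$ and $\Pi y=0$. Equation (1) becomes
$$(\mu I+P_i\Pi)z_i=\mu P_iy. \tag{5}$$

Fix the random seed of the algorithm. Since $\phi(K)v=\phi(1)v+(\phi(0)-\phi(1))\Pi v$, we may answer every query with $\Pi v$.

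Let $U_0=\{0\}$ and $U_1=\operatorname{span}(y)$. For $j\ge1$, choose from the past answers a unit vector $u_j\perp U_j$ such that the $j$th query vector lies in $U_j+\operatorname{span}(u_j)$, and reveal $\Pi u_j$. Define
$$U_{j+1}=U_j+\operatorname{span}(u_j,\Pi u_j),\qquad E_j=\sum_iP_i\big(U_j+\operatorname{span}(u_j)\big),\qquad V_j=\operatorname{range}\Pi\cap U_j^\perp .$$
Let $\mathcal F_j$ be the history before $\Pi u_j$ is revealed. It determines $U_j$ and $E_j$. The projection $Q_j$ onto $U_j^\perp$ commutes with $\Pi$, and $P_{E_j}$ commutes with every $P_i$.

Given $\mathcal F_j$, the space $V_j$ is a uniformly random subspace of $U_j^\perp$ of dimension $p-j+1$. This follows by induction. Almost surely, $\operatorname{span}(u_j,\Pi u_j)$ is a $\Pi$-invariant plane that meets the range of $\Pi$ in a line. Conditioning on $\Pi u_j$ preserves invariance under the orthogonal maps that fix $U_{j+1}$ pointwise.

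Put $q=rt+1$. The output is determined by $\mathcal F_q$. For the analysis we continue the sequence. Let the $q$th query be $\hat z$, so that $\hat z\in E_q$. After that, choose $u_j$ in $E_q+U_j$ until the first index $j^*$ with $E_q\subset U_{j^*}$, and then choose it arbitrarily. Since $E_q+\Pi E_q$ is $\Pi$-invariant and $\dim E_j\le2jt$,
$$U_{j^*}=E_q+\Pi E_q\subset E_q+V_q,\qquad j^*\le q+2qt\le J:=4rt^2. \tag{6}$$
For $j\le J$ we have $\dim E_j\le m:=8rt^3$. Because $\eta\ge1/(16\sqrt\kappa)$, the assumption on $l$ gives $m\le\eta l/4$.

At a given step $j$, write
$$E'=E_j\cap U_j^\perp,\qquad F_i=\operatorname{range}P_i\cap E_j^\perp,\qquad F_{-i}=\bigoplus_{k\ne i}F_k .$$
Then $U_j^\perp=E'\oplus F_i\oplus F_{-i}$, and the sum is orthogonal.

### A.2 Angles

**Lemma 1.** *Put $\sigma=\eta^2/(144t)$. With probability at least $19/20$, the following hold for all $1\le j\le J$ and all $i$:*

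*(a) $\|P_{F_i}x\|^2\ge\sigma\|x\|^2$ for $x\in V_j$;*

*(b) $\|P_{F_{-i}}x\|\ge\|x\|/15$ for $x\in V_j$;*

*(c) if $e\in E'$, $\xi\in F_i$ and $\Pi(e+\xi)=0$, then $\|e\|^2\le16\eta\|\xi\|^2$;*

*(d) $\|z_i\|^2\ge\eta l/17$.*

**Proof.** For a standard Gaussian $b\times a$ matrix, each of the bounds $s_{\max}\le\sqrt b+\sqrt a+s$ and $s_{\min}\ge\sqrt b-\sqrt a-s$ on the singular values fails with probability at most $e^{-s^2/2}$ [18, Theorem II.13].

Let $A,B$ be subspaces of dimensions $a,b$ in an $N$-dimensional space, one fixed and the other uniformly random. By rotation invariance, we may take $A$ to be the range of a Gaussian matrix and $B$ a coordinate subspace. So each of the inequalities
$$\frac{\sqrt b-\sqrt a-s}{\sqrt N+\sqrt a+s}\le\|P_Bx\|\le\frac{\sqrt b+\sqrt a+s}{\sqrt N-\sqrt a-s} \tag{7}$$
holds for all unit $x\in A$ with probability at least $1-2e^{-s^2/2}$, provided its denominator is positive. We apply (7) conditionally on $\mathcal F_j$, with $s=\eta\sqrt l/8$.

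(a) Take $A=V_j$ and $B=F_i$. Then $a\le(1-\eta)l$ and $b\ge(1-\eta/4)l$. The numerator on the left of (7) is at least $\eta\sqrt l/4$, and the denominator is at most $3\sqrt n$.

(b) Take $A=V_j$ and $B=F_{-i}$, so that $b\ge(t-1.1)l$. The left side of (7) is at least $(\sqrt{t-1.1}-1.01)/(3\sqrt t)\ge1/15$.

(c) The space $B=\ker\Pi\cap(E'\oplus F_i)$ is uniformly random in $E'\oplus F_i$. Its dimension is at most $(l+m)-((1-\eta)l-m)\le3\eta l/2$. With $A=E'$, (7) gives
$$\|P_{E'}P_B\|\le\frac{\sqrt{3\eta l/2}+\sqrt m+s}{\sqrt{l-m}-\sqrt m-s}\le\frac52\sqrt\eta .$$
Hence $\|e\|^2\le\frac{25}4\eta(\|e\|^2+\|\xi\|^2)$. Since $\eta\le1/16$, (c) follows.

(d) At $j=1$, the vector $e_0=P_iy-y/t$ lies in $E'$ and has norm at most $\sqrt l$. Intersect $\ker\Pi$ with $\operatorname{span}(e_0)\oplus F_i$. This gives a uniformly random subspace $B$ of dimension at least $3\eta l/4$, inside a space of dimension at most $l$. By (7), $\|P_Be_0\|\ge\sqrt\eta\|e_0\|/4$.

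Rescaling $P_Be_0$ gives $\xi\in F_i$ with $\Pi(e_0+\xi)=0$ and $\|\xi\|^2\le16l/\eta$. The vector $x=P_iy+\xi$ is supported on fold $i$, lies in $\ker\Pi$, and has $\|x\|^2\le17l/\eta$. By (5), $\langle z_i,x\rangle=l$, which proves (d).

The total failure probability is at most $8tJ\exp(-l/(2^{15}\kappa))\le1/20$. □

Until Section A.6 we work on the event of Lemma 1. The adjoint of $P_{F_i}:V_j\to F_i$ is $\Pi:F_i\to V_j$. Hence (a) implies that
$$\text{each }x\in V_j\text{ equals }\Pi\xi\text{ for some }\xi\in F_i\text{ with }\|\xi\|\le\|x\|/\sqrt\sigma. \tag{8}$$

### A.3 Progress on one fold

Put $\beta=16\eta(1+\mu/\sigma)^2$ and $\rho=(1+2^{18}\beta)^{-1}$. Since $\mu/\sigma\le288\tau^2/\eta^2$,
$$\beta\le C\eta(1+\tau)^4,\qquad \rho\ge(1+\tau)^{-C}. \tag{9}$$
For $\tau\le1$, the second bound uses $\beta\le C\tau$ and Bernoulli's inequality.

**Lemma 2.** *For $1\le j\le J$ and all $i$,*
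$$\operatorname{dist}(z_i,E_j+V_j)^2\ge\rho\operatorname{dist}(z_i,U_j)^2 .$$
*Moreover, $\operatorname{dist}(z_i,U_1)^2\ge\rho\|z_i\|^2$ and $\|z\|_D^2\le9\beta n/(4\kappa)$.*

**Proof.** Write $Q_jz_i=e+f$ with $e\in E'$ and $f=P_{E_j^\perp}z_i\in F_i$. Put $a=\Pi Q_jz_i\in V_j$. Projecting (5) onto $F_i$ gives $P_{F_i}a=-\mu f$. Therefore $\|a\|^2=\langle a,e\rangle-\mu\|f\|^2$, and
$$\mu\|f\|\le\|a\|\le\|e\|. \tag{10}$$
By (a), $\|a\|\le\mu\|f\|/\sqrt\sigma$. By (8), $a=\Pi\xi$ for some $\xi\in F_i$ with $\|\xi\|\le\mu\|f\|/\sigma$. Since $\Pi(e+f-\xi)=0$, (c) gives
$$\|e\|^2\le\beta\|f\|^2. \tag{11}$$

Let $d=\operatorname{dist}(z_i,E_j+V_j)=\operatorname{dist}(Q_jz_i,E'+V_j)$. Take any $u\in E'$ and $x\in V_j$. Both $u$ and $Q_jz_i$ are orthogonal to $F_{-i}$, so (b) gives $\|x\|\le15\|Q_jz_i-u-x\|$. Thus
$$\|f\|\le\|Q_jz_i-u\|\le16\|Q_jz_i-u-x\|,$$
and $\|f\|\le16d$. In the same way, $\|x\|\le15\|u+x\|$ and $\|u\|\le16\|u+x\|$. With (10),
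$$\langle Q_jz_i,u+x\rangle=\langle e,u\rangle+\langle a,x\rangle\le31\|e\|\,\|u+x\| .$$
So the projection of $Q_jz_i$ onto $E'+V_j$ has norm at most $31\|e\|$. By (11),
$$\|Q_jz_i\|^2\le d^2+31^2\|e\|^2\le(1+2^{18}\beta)d^2 .$$

For the remaining claims, take $j=1$ and $e_0=P_iy-y/t\in E'$. Then $(1-1/t)\langle z_i,y\rangle=\langle e,e_0\rangle$, so (11) yields
$$\langle z_i,y\rangle^2\le\tfrac94\beta l\operatorname{dist}(z_i,U_1)^2. \tag{12}$$
Since $\|z_i\|^2=\operatorname{dist}(z_i,U_1)^2+\langle z_i,y\rangle^2/n$, the second claim follows. The inner product of (5) with $z_i$ gives $\|z_i\|^2\le\langle z_i,y\rangle=\kappa\|z_i\|_D^2$. With (12), this gives $\kappa\|z_i\|_D^2\le9\beta l/4$. Summing over $i$ proves the third claim. □

### A.4 Progress on all folds

Lemma 2 alone would allow every query to advance every fold. The next lemma shows that, on average, a query advances only a bounded number of them.

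**Lemma 3.** *Let $N_0\succeq\dots\succeq N_q$ be positive definite matrices with diagonal parts $\Delta_j$, and let $0<\gamma\le1$. Suppose that $N_0=\Delta_0$, that $\operatorname{rank}(N_j-N_{j+1})\le2$, and that $N_{j+1}\succeq\gamma\Delta_j$ for all $j<q$. Then $\det\Delta_q\ge\gamma^{4q}\det\Delta_0$.*

**Proof.** Put
$$a_j=\operatorname{tr}\big(\Delta_j^{-1}(N_j-N_{j+1})\big),\qquad x=\frac1{2q}\log\frac{\det\Delta_0}{\det\Delta_q}\ge0 .$$
Applying $1-s\le-\log s$ to each ratio of diagonal entries gives $\sum_ja_j\le2qx$.

The matrix $N_{j+1}^{-1/2}(N_j-N_{j+1})N_{j+1}^{-1/2}$ is positive semidefinite, with rank at most $2$ and trace at most $a_j/\gamma$. Hence
$$\log\frac{\det N_j}{\det N_{j+1}}\le2\log\Big(1+\frac{a_j}{2\gamma}\Big).$$
By Hadamard's inequality and then concavity,
$$2qx\le\log\frac{\det N_0}{\det N_q}\le2q\log(1+x/\gamma).$$
So $xe^{x/2}\le e^x-1\le x/\gamma$, which gives $x\le2\log(1/\gamma)$. □

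Let $N_j$ be the Gram matrix of $Q_jz_1,\dots,Q_jz_t$. Then $N_0$ is diagonal, and each $N_j-N_{j+1}$ is positive semidefinite of rank at most $2$.

For $j\ge1$ we have $U_{j+1}\subset E_j+V_j$. Thus the first two claims of Lemma 2 give $\Delta_{j+1}\succeq\rho\Delta_j$ for $0\le j<q$. Also $Q_j\succeq P_{E_j^\perp}$, and the vectors $P_{E_j^\perp}z_i$ have disjoint supports, so Lemma 2 gives $N_j\succeq\rho\Delta_j$.

Lemma 3 therefore applies with $\gamma=\rho^2$. Using the arithmetic-geometric mean inequality, (d), and $8q/t\le11r$, we get
$$\frac1t\sum_i\operatorname{dist}(z_i,U_q)^2\ge\rho^{11r}\,\frac{\eta l}{17}. \tag{13}$$
Since $\hat z\in E_q$, Lemma 2 and (13) give
$$\|\hat z-z\|_D^2\ge\frac1\kappa\sum_i\operatorname{dist}(z_i,E_q)^2\ge\frac{\rho^{12r}\eta n}{17\kappa}\ge\frac{\eta}{39\beta}\,\rho^{12r}\|z\|_D^2 .$$
By (9), this proves (2).

### A.5 Sensitivity of the CV error

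Let $\tilde z_i$ be supported on fold $i$ and satisfy $(\mu I+P_i\Pi)\tilde z_i=z_i$. Regard $\Psi=\|z\|^2$ as a function of $\Pi$ through (5). Differentiating gives
$$d\Psi=-\operatorname{tr}(\Gamma\,d\Pi),\qquad \Gamma=\sum_i(z_i\tilde z_i^{\mathrm T}+\tilde z_iz_i^{\mathrm T}). \tag{14}$$
The sensitivity of $\Psi$ to rotations of the unexplored space is measured by
$$\delta=\|Q_q(\Pi\Gamma-\Gamma\Pi)Q_q\| .$$

**Lemma 4.** *For every $i$, we have $\delta\ge\sqrt\sigma\mu^2\rho^2\operatorname{dist}(z_i,U_q)^2/(12t^3)$.*

**Proof.** Fix $x\in V_q$, and put
$$\zeta_k=\langle z_k,x\rangle,\qquad\tilde\zeta_k=\langle\tilde z_k,x\rangle,\qquad g=\langle x,\Gamma x\rangle=2\sum_k\zeta_k\tilde\zeta_k,\qquad b=\frac{\delta\|x\|^2}{\sqrt\sigma}.$$
For a fold $k$, take $\xi\in F_k$ from (8) at step $q$. The equations defining $z_k$ and $\tilde z_k$ give
$$\langle z_k,\xi\rangle=-\zeta_k/\mu,\qquad\langle\tilde z_k,\xi\rangle=-\tilde\zeta_k/\mu-\zeta_k/\mu^2 .$$
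Hence $\langle x,\Gamma\xi\rangle=-h_k$, where $h_k=2\zeta_k\tilde\zeta_k/\mu+\zeta_k^2/\mu^2$. It follows that
$$|h_k+g|=|\langle x,(\Pi\Gamma-\Gamma\Pi)\xi\rangle|\le b\quad\text{for all }k .$$
If one $\zeta_k$ vanishes, then so does that $h_k$. Then $|g|\le b$, and $|h_k|\le2b$ for all $k$. Since $\sum_k\zeta_k^2=\mu^2\sum_kh_k-\mu g$, we have shown that
$$x\in V_q\text{ orthogonal to some }z_k\quad\Longrightarrow\quad\langle z_i,x\rangle^2\le\frac{3t\delta}{\sqrt\sigma}\|x\|^2\ \text{ for all }i. \tag{15}$$

Now fix $i$ and let $v=\Pi Q_{j^*}z_i$. This vector lies in the range of $\Pi$ and is orthogonal to $E_q$. Put $x_k=\mu v+\Pi P_kv$. Then $x_k\in V_q$, $\|x_k\|\le2\|v\|$ and $\sum_kx_k=(1+t\mu)v$. By (5), $\langle z_k,x_k\rangle=\mu\langle P_ky,v\rangle=0$. Applying (15) to each $x_k$ gives
$$\|v\|^2=\langle z_i,v\rangle\le2t\big(3t\delta/\sqrt\sigma\big)^{1/2}\|v\|,$$
so $\|v\|^2\le12t^3\delta/\sqrt\sigma$. On the other hand, (10), Lemma 2 at steps $j^*$ and $q$, and (6) give
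$$\|v\|^2\ge\mu^2\operatorname{dist}(z_i,E_{j^*})^2\ge\mu^2\rho\operatorname{dist}(z_i,U_{j^*})^2\ge\mu^2\rho^2\operatorname{dist}(z_i,U_q)^2 .\qquad\square$$

By (13), the event of Lemma 1 therefore implies
$$\delta\ge\delta_0:=\frac{\sqrt\sigma\mu^2\eta l\,\rho^{13r}}{204\,t^3}.$$

### A.6 Anticoncentration

We now condition only on $\mathcal F_q$. This fixes $\hat\Psi=n\widehat{\mathrm{CV}}$ and an orthonormal basis of $U_q^\perp$. Choose two basis vectors $b,b'$, and let $R_\varphi$ rotate their plane by the angle $\varphi$. The matrix $\Pi_\varphi=R_\varphi\Pi R_\varphi^{\mathrm T}$ has the same conditional law as $\Pi$.

Put $\psi(\varphi)=\Psi(\Pi_\varphi)$. By (14),
$$|\psi'(0)|=2|\langle b,(\Pi\Gamma-\Gamma\Pi)b'\rangle| .$$
The commutator is skew-symmetric. So if $\delta\ge\delta_0$, then $|\psi'(0)|\ge2\delta_0/n$ for at least one pair $b,b'$.

The entries of $\Pi_\varphi$ are trigonometric polynomials of degree at most $2$. By Cramer's rule, $\psi$ is a ratio of trigonometric polynomials of degree at most $4n$, with positive denominator. Thus $\psi$ is constant, or the circle splits into at most $16n$ arcs on which $\psi$ is monotone. On each arc, the set where
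$$|\psi-\hat\Psi|\le n\varepsilon\quad\text{and}\quad|\psi'|\ge2\delta_0/n$$
has length at most $n^2\varepsilon/\delta_0$. The law of $(\psi(\varphi),\psi'(\varphi))$ does not depend on $\varphi$. Averaging over $\varphi$ shows that both inequalities hold at $\varphi=0$ with probability at most $3n^3\varepsilon/\delta_0$.

A union bound over the pairs gives
$$\Pr\big(|\widehat{\mathrm{CV}}-\mathrm{CV}|\le\varepsilon,\ \delta\ge\delta_0\big)\le2n^5\varepsilon/\delta_0 .$$
For $\varepsilon=\delta_0/(40n^5)$, this is at most $1/20$. By (9) and $n\ge t\kappa$, this $\varepsilon$ is at least $n^{-C}(1+\tau)^{-Cr}$. Together with Lemma 1, both (2) and (3) hold with probability at least $9/10$. □

## Appendix B: Proof of Theorem 2

**Proof.** The argument follows the analysis of [14], with $\theta$ allowed to approach $1$. Let $\mathcal L(x)=\frac12\|x-z\|_D^2$. Consider one inner step, which produces $v^+$ and $x^+=x+\theta(v^+-v)$. By (1) and (4),
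$$\mathbb Eg=\nabla\mathcal L(x),\qquad\mathbb E\|g-\nabla\mathcal L(x)\|^2\le\|x-w\|_D^2 .$$
From $D\preceq I$, Young's inequality and $\theta^2/(1-\theta)=\theta\tau$,
$$\mathcal L(x^+)\le\mathcal L(x)+\theta\langle g,v^+-v\rangle+\theta\tau\|v^+-v\|^2+\tfrac{1-\theta}2\|g-\nabla\mathcal L(x)\|^2 .$$

The point $v^+$ minimizes $\langle g,u\rangle+\frac1{2\kappa}\|u-x\|^2+\tau\|u-v\|^2$ over $u$. This quadratic has Hessian $2\tau\omega I$. Comparing its values at $v^+$ and $z$ and taking expectations gives
$$\begin{aligned}\mathbb E\big[\mathcal L(x^+)+\theta\tau\omega\|v^+-z\|^2\big]\le{}&\mathcal L(x)+\theta\langle\nabla\mathcal L(x),z-v\rangle+\tfrac\theta{2\kappa}\|z-x\|^2\\&+\tfrac{1-\theta}2\|w-x\|_D^2+\theta\tau\|v-z\|^2\\\le{}&(1-\theta)\mathcal L(w)+\theta\tau\|v-z\|^2 .\end{aligned}$$
The last step uses $\theta(z-v)=\theta(z-x)+(1-\theta)(w-x)$, the quadratic expansions of $\mathcal L(z)=0$ and $\mathcal L(w)$ at $x$, and $D\succeq I/\kappa$.

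Multiply the inequality for step $j$ by $\omega^j$ and sum over the round. Let $W=\sum_j\omega^j\ge2t$, and note that $\omega^{2t}\ge1+\tau=1/(1-\theta)$. By convexity of $\mathcal L$, each round divides the expectation of
$$\Phi=(1-\theta)W\mathcal L(w)+\theta\tau\|v-z\|^2$$
by at least $1+\tau$. Initially $\theta\tau\|z\|^2\le2\kappa\theta\tau\mathcal L(0)=2t(1-\theta)\mathcal L(0)$, so $\Phi\le2(1-\theta)W\mathcal L(0)$. The theorem follows. □

## Appendix C: Proof of Theorem 3

**Proof.** Put $L=\log(1/\varepsilon)$. In both tasks, $L\ge\log(1+\tau)$.

*Upper bounds.* By Theorem 2 and Markov's inequality, $\lceil\log(6/\varepsilon^2)/\log(1+\tau)\rceil$ rounds solve (i). For (ii), note that (1) gives $\|z\|_D^2\le\kappa n$. If $\|w-z\|_D\le\varepsilon'\|z\|_D$ with $\varepsilon'\le1$, then $\|z\|\le\kappa\sqrt n$ and $\|w-z\|\le\varepsilon'\kappa\sqrt n$. Hence $|\|w\|^2/n-\mathrm{CV}|\le3\kappa^2\varepsilon'$. It suffices to solve (i) with $\varepsilon'=\varepsilon/(3\kappa^2)$, and $\log(1/\varepsilon')=O(L)$.

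*Lower bounds.* Let $c_0$ and $C_0\ge1$ be constants for which Theorem 1 holds. Take
$$r=\left\lfloor\frac L{2C_0\log(1+\tau)}\right\rfloor,\qquad l=\lceil C_0\kappa t^3r\rceil .$$
The restrictions on $\varepsilon$ ensure that $r\ge1$, and we have $(1+\tau)^{-C_0r}\ge\sqrt\varepsilon$. In task (i), $c_0\sqrt\varepsilon>\varepsilon^2$, so (2) shows that $rt$ queries fail with probability at least $9/10$.

In task (ii), $\log(1+\tau)\ge1/(2\sqrt\kappa)$ gives $r\le\sqrt\kappa L$, and so $n\le2C_0\kappa^{3/2}t^4L$. Once $L\ge C\log(t\kappa)$ with $C$ large, we have $n^{-C_0}>\sqrt\varepsilon$. Then (3) shows that $rt$ queries fail with probability at least $9/10$. □
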